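# WHY RANDOM TREES INTERPOLATE WITHOUT OVERFITTING: A COUNTING PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Berchenko (2024) showed that a large random AND/OR tree, conditioned on fitting a sample from a simple Boolean function, generalizes. His proof combines a stopping-time argument with a theorem on the limiting distribution of random trees. Here we give a short proof that needs neither: (i) it consists of the absorption law, the formula for the Catalan numbers, and one average; (ii) it yields an explicit bound for every tree size at which the target can be represented; and (iii) it quantifies the "large sample" proviso of the original proof, which we show cannot be dropped.

## 1 INTRODUCTION

An overparameterized model can fit its training data in many ways that predict badly. One explanation of why it nevertheless tends to predict well is *simplicity bias*: random parameters produce simple functions disproportionately often (Valle-Pérez et al., 2019). The main result of Berchenko (2024), his Theorem 1, makes this precise for Boolean formulas. A learner that draws random AND/OR trees until one fits the data will generalize, provided the target has a small formula.

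The known proof has two parts. The first bounds the number of draws by a geometric random variable and takes a union bound over those draws (see also Buzaglo et al., 2024, and the recent account in Pakman et al., 2026). The second, which contains the simplicity bias itself, is a lower bound on the probability of drawing the target. It is imported from Lefmann & Savický (1997), who let the tree size tend to infinity and study infinite random trees. Later treatments of this probability also pass to the limit, using generating functions (Chauvin et al., 2004), pattern languages (Kozik, 2008), or local convergence (Broutin & Mailler, 2018).

Here we observe that **the theorem follows from comparing the numbers of trees of two finite sizes**. Any tree can be hidden inside a smallest formula for the target at the price of two gates, and each gate multiplies the number of trees on $n$ variables by at most $16n$.

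Both ideas behind the proof have precedents. The hiding step is a special case of the *expansions* of minimal trees (Kozik, 2008; Genitrini et al., 2013), and parallels the counting of redundant network weights (Buzaglo et al., 2024; Madhow & Wang, 2026). The averaging step is a form of the Occam argument (Blumer et al., 1987), used to bound the mean fraction of bad interpolators by Martinetz & Martinetz (2022) and Martinetz et al. (2024). Our contribution is to notice that a single expansion, counted at finite size, makes the limit theory unnecessary.

Below we give the complete proof and then discuss the hypotheses. The appendix concerns only the boundary case of logarithmic sample size, and the proof does not use it.

## 2 RESULTS

**The model.** Let $\mathcal{T}_{m,n}$ be the set of rooted ordered binary trees with $m$ internal nodes, each labeled $\wedge$ or $\vee$, and $m+1$ leaves, each labeled by one of the $2n$ literals $x_1,\bar x_1,\dots,x_n,\bar x_n$. We call $m$ the *size* of the tree. The *complexity* $L_f$ of $f:\{0,1\}^n\to\{0,1\}$ is the least size of a tree computing $f$. Of overparameterization we need only that the model can represent the target, so we assume $m\geqslant L_f$ throughout.

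The sample consists of $s$ independent uniform inputs, labeled by $f$. A tree *fits* if it reproduces all $s$ labels.

```
Naive Algorithm (Berchenko, 2024).

    Draw independent uniform trees from T_{m,n}.
    Return the first one that fits.
```

Fix $0<\epsilon<1/2$ and write $q=1/2+\epsilon$. As in the original proof, out-of-sample agreement is the probability of agreeing with $f$ on a fresh random input. A tree is *bad* if this probability is at most $q$, and the algorithm *overfits* if it returns a bad tree. Logarithms are natural.

**Theorem 1 (Generalization of a random fitting tree)** *For all $n$, $s$, $f$ and $m\geqslant L_f$:*

*(i) the naive algorithm almost surely returns a tree that fits, and*

*(ii) over the choice of the sample and the trees,*

$$P(\text{overfit})\leqslant (16n)^{L_f+2}\,q^s. \tag{1}$$

*In particular, fix $b$ with $\log q<-b$, and put $\gamma=-\log q-b>0$. If $L_f\leqslant bs/\log n$ and $s$ is large, namely $s\geqslant(3/\gamma)\log n$, then $P(\text{overfit})\to0$ as $n\to\infty$.*

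*Remark 1*: The last assertion is Berchenko's theorem. The proviso that $s$ be large appears, unquantified, in the last line of his proof. Our version of it follows automatically from $L_f\leqslant bs/\log n$ once $L_f$ exceeds the constant $3b/\gamma$. Without any proviso the statement is false (Proposition 1).

*Proof.* Let $N_j=|\mathcal{T}_{j,n}|$. Choosing the shape, the gates and the literals gives

$$N_j=\frac{1}{j+1}\binom{2j}{j}\,2^j\,(2n)^{j+1},\qquad\text{so}\qquad \frac{N_{j+1}}{N_j}=4n\cdot\frac{4j+2}{j+2}\leqslant16n .$$

Set $N_{-2}=N_{-1}=1$, so that $N_{j+1}\leqslant 16nN_j$ for all $j\geqslant-2$.

Take a tree of size $L=L_f$ computing $f$, and fix one of its leaves, with literal $z$. Replace that leaf by

$$z\vee(z\wedge R),\qquad R\in\mathcal{T}_{m-L-2,\,n}.$$

This expression equals $z$ whatever $R$ is, and different $R$ give different trees of size $m$. Hence at least $N_{m-L-2}$ trees in $\mathcal{T}_{m,n}$ compute $f$. (For $m=L$ or $m=L+1$, the one tree required is obtained by using $z$ or $z\vee z$.)

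These trees fit every sample, so the number $K$ of fitting trees is always at least $N_{m-L-2}\geqslant1$. This gives (i). Given the sample, the output is uniform among the $K$ fitting trees. A fixed bad tree fits with probability at most $q^s$. Therefore

$$P(\text{overfit})=\sum_{t\text{ bad}}E\left[\frac{\mathbf 1\{t\text{ fits}\}}{K}\right]\leqslant\frac{N_m}{N_{m-L-2}}\,q^s\leqslant(16n)^{L+2}q^s, \tag{2}$$

which is (ii). Finally, if $L\leqslant bs/\log n$ then $(16n)^L\leqslant e^{(b+o(1))s}$. So for $s\geqslant(3/\gamma)\log n$,

$$P(\text{overfit})\leqslant256\,n^2e^{-(\gamma-o(1))s}\leqslant n^{-1+o(1)}. \tag{3}$$

⊠

*Remark 2*: The proof is unchanged for sampling without replacement, since a bad tree still fits with probability at most $q^s$. For $s=o(2^n)$ one may also measure agreement on the unseen inputs only. A tree that is correct on at most a fraction $q$ of those has overall agreement at most $q+s2^{-n}$, and using this number in place of $q$ in (2) alters only the $o(1)$ in (3).

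*Example 1.* Take the image classification setting of Berchenko (2024), with $n=784$ and $s=10^6$. If the target has a formula with $50{,}000$ gates, then by (1) the output has accuracy above $60\%$ except with probability less than $e^{-38000}$. This holds for every $m\geqslant 50{,}000$.

**Logarithmic samples.** The proviso on $s$ excludes only targets of bounded complexity observed on $O(\log n)$ inputs. In that range the conclusion can fail.

**Proposition 1** *Let $f=x_1\wedge x_2$, $\epsilon=0.251$, $b=2/7$ and $s=\lceil3.5\log n\rceil$. Then $\log q<-b$ and $L_f=1\leqslant bs/\log n$. Yet $P(\text{overfit})\to1$ as $n\to\infty$, for any sizes $m=m(n)\geqslant1$.*

The failure comes from counting gates rather than leaves. If complexity is measured by the number of leaves, $L_f+1$, then no proviso on $s$ is needed.

**Proposition 2** *Fix $b$ with $\log q<-b$, and let $m\geqslant\max(n,L_f)$. If $L_f+1\leqslant bs/\log n$, then $P(\text{overfit})\to0$ as $n\to\infty$.*

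Both propositions are proved in the appendix.

## 3 DISCUSSION

**Finite vs. infinite trees.** General bounds for random interpolators (Buzaglo et al., 2024; Martinetz et al., 2024) take the prior probability of the target as an input. Applied to AND/OR trees, they still require a lower bound on that probability, which is the substantial part of the theorem. In the proof above it costs one substitution and one ratio of Catalan numbers. There is no limiting distribution to construct, no passage from the limit back to finite $m$, and no estimate of the running time.

**The exponent.** The proof shows that a uniform tree computes $f$ with probability at least $(16n)^{-(L_f+2)}$. The power of $n$ is optimal: for fixed nonconstant $f$, the limit of this probability as $m\to\infty$ is $\Theta(n^{-(L_f+2)})$ as $n\to\infty$ (Kozik, 2008, stated there in terms of leaves).

Berchenko (2024) quotes the larger lower bound $\frac14(8n)^{-L_f}$, which cannot hold when $L_f$ counts internal nodes. It would give the $\binom n2$ functions $x_i\wedge x_j$ a total probability of at least $(n-1)/64$, which exceeds $1$ for $n>65$. The missing factor of $n^2$ is the one visible in (3). It is harmless for large samples, and it explains why the case in Proposition 1 does not show up in the original calculation.

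## A APPENDIX

*Proof of Proposition 1.* We have $\log0.751<-0.286<-2/7$ and $bs/\log n\geqslant1$, so the stated inequalities hold. By symmetry, the probability of overfitting is the same for all targets $x_i\wedge x_j$ with $i<j$. We may therefore choose the pair uniformly at random. We show that the labels carry too little information to locate it.

First, a Boolean function $g$ has agreement above $0.751$ with at most $10^6$ of these targets. Indeed, with $g_{uv}=E[g\mid x_i=u,\,x_j=v]$, its agreement with $x_i\wedge x_j$ is

$$\frac34+\frac{g_{11}-g_{10}-g_{01}-g_{00}}4\leqslant\frac34+E\left[g(x)(-1)^{x_i+x_j}\right].$$

The functions $(-1)^{x_i+x_j}$ are orthonormal and $E[g^2]\leqslant1$. By Bessel's inequality, the last expectation exceeds $10^{-3}$ for at most $10^6$ pairs.

Next, call a string of $s$ labels *typical* if it has at most $0.255s$ ones. The labels are independent and equal $1$ with probability $1/4$, so the string is typical with probability $1-o(1)$. Let $H(p)=-p\log p-(1-p)\log(1-p)$. The standard bound $\sum_{k\leqslant ps}\binom sk\leqslant e^{sH(p)}$ for $p\leqslant1/2$, together with $H(0.255)<0.568$, shows that there are $O(n^{1.988})$ typical strings.

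Now condition on the sample inputs and on the whole infinite sequence of random trees, both of which are independent of the pair. The output then depends only on the label string. So typical strings produce $O(n^{1.988})$ different outputs, each of which has agreement above $0.751$ with at most $10^6$ targets. Hence

$$1-P(\text{overfit})\leqslant o(1)+\frac{10^6\cdot O(n^{1.988})}{\binom n2}\to0 .$$

⊠

*Proof of Proposition 2.* By Theorem 1 we may assume $s<(3/\gamma)\log n$, so that $L=L_f$ is bounded. Choose the integer $k$ with $2s\leqslant2^k<4s$. For large $n$ we have $m\geqslant n\geqslant L+k+1$.

Fix any sample. A conjunction of $k$ independent uniform literals, with a fixed bracketing, is true at a given input with probability $2^{-k}$. By the union bound, at least half of the $(2n)^k$ such conjunctions $c$ are false on the entire sample. Let $t^*$ be a tree of size $L$ computing $f$. For these $c$, the trees

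$$t^*\vee(c\wedge R),\qquad R\in\mathcal{T}_{m-L-k-1,\,n},$$

are distinct, have size $m$, and fit. Thus, for every sample,

$$K\geqslant\frac{(2n)^k}{2}\,N_{m-L-k-1}\geqslant\frac{N_m}{2\cdot8^k(16n)^{L+1}}\geqslant\frac{N_m}{128\,s^3(16n)^{L+1}}.$$

Using this bound on $K$ in (2), and then $L+1\leqslant bs/\log n$, we obtain

$$P(\text{overfit})\leqslant128\,s^3(16n)^{L+1}q^s\leqslant128\,s^3e^{-(\gamma-o(1))s}.$$

The hypothesis forces $b>0$ and $s\geqslant(\log n)/b\to\infty$, so the right-hand side tends to $0$. ⊠
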